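# Where a Fixed Effect Switches On: Estimating Jump Levels in Panel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large $N$, large $T$ quantile models with interactive fixed effects, a fixed effect may enter only above some quantile level. This paper asks how well that level can be estimated and how weak the entering effect may be. The answer is all or nothing. If the effect shifts outcomes by at least a large multiple of $\log(N\vee T)/(N\wedge T)$, our estimator coincides, with probability approaching one, with a sample proportion of the unobserved ranks. It is then $\sqrt{NT}$-consistent, efficient and free of incidental parameter bias. If the shift is a small multiple of the same quantity and $N$ and $T$ are polynomially related, no test can detect it. In a square panel the threshold corresponds to a singular value of order $\log N$, against $\sqrt N$ for the noise. At the jump level, the slopes and the conditional quantiles can be estimated at the square of the usual rate. The estimator is nonconvex, but convex programs suffice to estimate the level when the jump does not vanish.

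## 1 Introduction

Quantile models with interactive fixed effects let unobserved heterogeneity matter in one part of the outcome distribution and not in another. Feng (2019) makes this explicit by attaching to each fixed effect an indicator of the quantile levels at which it is active. In his simulation design, adapted from Ando and Bai (2020), a second fixed effect switches on at level $0.3$ and a third at $0.7$. Such levels violate the smoothness condition behind his uniform error bound, which is therefore applied on intervals that avoid them.

In this paper, these levels are the parameters of interest. If a common shock acts only above level $u_1$, then $1-u_1$ is the share of observations exposed to it.

As an illustration, let $N=T$ and
$$Y_{it}=\Lambda_{1i}F_{1t}+g\,\mathbb 1(U_{it}>u_1)\Lambda_{2i}F_{2t}+\Phi^{-1}(U_{it}),\tag{1.1}$$
where the ranks $U_{it}$ are independent and uniform, and the fixed effects are drawn independently and uniformly from $[1,2]$. One could estimate the number of fixed effects at many levels and see where it changes. The estimation error at an ordinary level is of order $N^{-1/2}$, so this suggests that $g$ must exceed $N^{-1/2}$.

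There is more information in the data. The switch opens a gap in the support of every $Y_{it}$. Each cell is observed only once, but the lower ends of the gaps form a low-rank matrix, and so do the upper ends. An empty band of width $g$ between two given matrices arises by chance with probability about $e^{-cgN^2}$, and there are effectively $e^{CN\log N}$ low-rank bands. So a gap should be visible once $g$ exceeds $\log N/N$.

We prove three results.

1. If the jumps exceed $C\log(N\vee T)/(N\wedge T)$, the side of the gap on which each observation lies can be recovered without error. The jump levels are then estimated as accurately as if the ranks were observed (Theorem 1). The number of jumps, the densities and the slopes are unknown, and all fixed effects may depend on the level.
2. This order is sharp, including the logarithm, when $N$ and $T$ are polynomially related (Theorem 2).
3. For jumps that do not vanish, Feng's convex estimator followed by linear programs gives $\sqrt{NT}$-consistent estimates and binomial confidence intervals (Theorem 3).

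The counting heuristic does not prove the first result. It controls a band only on average, and the band has enough free parameters to place whole rows wrongly while avoiding their observations. A few such rows would bias the estimated level by as much as its standard error. We show that the errors are confined to few rows and columns, and remove them by refitting on held-out data.

This paper belongs to the literature on quantile factor models. Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) estimate the number of strong factors at a given level. Feng (2019) and Belloni et al. (2023) use nuclear norm penalties and obtain the rate $(N\wedge T)^{-1/2}$ up to logarithms. For the common component this rate cannot be improved under Gaussian errors (Agarwal, Negahban and Wainwright, 2012). Chen and Feng (2026) pool quantile levels to recover factors that are weak at most levels. They require each factor to be strong somewhere and the loadings to be Lipschitz in the level. In mean models, principal components are inconsistent for factors at the noise level (Onatski, 2012). Perry et al. (2018) lower the detection threshold by a constant factor when the noise has a known smooth non-Gaussian density. To our knowledge, no earlier paper estimates jump levels or determines when they are detectable.

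Our methods draw on several other literatures. Fast rates at density discontinuities are classical in parametric models (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004), as is the logarithmic size of the largest chance spacing (Janson, 1987). Refining an approximate solution on fresh data is standard in community detection (Abbe, Bandeira and Hall, 2016). Predicting one block of a panel from the other three follows Bai and Ng (2021), and our weights resemble those of Arkhangelsky et al. (2021). The sampling argument in Lemma A.2 is adapted from Chierichetti et al. (2017). The lower bound uses moment matching in the tradition of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019).

Section 2 defines the model and the estimator. Section 3 introduces the assumptions and the steps of the argument. Section 4 states the theorems, and Section 5 concludes. Appendix A contains the proofs.

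### Notation

Let $m=N\wedge T$ and $n=N\vee T$. Throughout, $m\to\infty$ and $\log n/m\to0$. We write $\operatorname{avg}$ for an arithmetic mean, $\|\cdot\|_\infty$ for the largest absolute entry, and $|\cdot|$ for Euclidean norm, cardinality or Lebesgue measure. Inequalities between matrices are entrywise, and $X\cdot b$ has entries $X_{it}'b$. The constants $c$ and $C$ depend only on the constants in the assumptions. "W.p.a.1" means with probability approaching one.

## 2 The Model and the Estimator

We condition on the covariates $X_{it}\in\mathbb R^p$ and on the fixed effects. Let $q_{it}$ be the left-continuous quantile function of $Y_{it}$, write $Y_{it}=q_{it}(U_{it})$ with $U_{it}$ uniform, and let $Q(u)=(q_{it}(u))_{i,t}$. On an interval $\mathcal U=[\underline u,\overline u]\subset(0,1)$, assume
$$Q(u)=X\cdot\beta(u)+L(u),\qquad \operatorname{rank}L(u)\le r,\tag{2.1}$$
with $p$ and $r$ fixed. The function $Q$ jumps at unknown levels $u_1<\dots<u_K$, where $K\ge0$ is also unknown. Define
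$$Q_k^-=Q(u_k),\qquad Q_k^+=\lim_{u\downarrow u_k}Q(u),\qquad J_k=Q_k^+-Q_k^-.$$
The *gap* $G_{k,it}=(Q^-_{k,it},Q^+_{k,it})$ has probability zero, and $Y_{it}$ lies below it exactly when $U_{it}\le u_k$.

**Example 1 (Fixed effects that switch on).** In Example 3 of Feng (2019), $L(u)=\sum_j\mathbb 1_j(u)\Lambda_j(u)F_j(u)'$. If only $\mathbb 1_j$ changes at $u_k$ and the other ingredients are continuous, then $J_k=\Lambda_j(u_k)F_j(u_k)'$.

**Example 2 (Individual effects).** If the $Y_{it}$ are identically distributed over $t$, then (2.1) holds with $r=1$. A jump means that individuals move between two separated regimes. The regimes are individual-specific, but their probabilities are common.

The estimator uses tuning constants $\alpha,\mu,\eta,\theta$ and a resolution $w=w_{NT}$. Divide the individuals into two fixed halves, and do the same with the periods. Choose one of the four resulting blocks, $A=I\times\mathcal T$, for training, and let $A^*=I^c\times\mathcal T^c$ be the opposite block.

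Let $\mathcal F$ be the set of matrices $X\cdot b+M$ on $A$ such that $|b|\le\alpha$, $\|M\|_\infty\le\alpha$, $\operatorname{rank}M\le r$, and
$$\|x\|_\infty\le\mu\operatorname{avg}|x|\quad\text{for every }x\text{ in the row or column space of }M.\tag{2.2}$$
Let $\mathcal W_I=\{\gamma\in\mathbb R^I:\|\gamma\|_\infty\le2\mu/|I|\}$, and define $\mathcal W_{\mathcal T}$ in the same way.

**Step 1 (Windows).** For each grid level $v\in\eta\mathbb Z\cap\mathcal U$, let $X\cdot\check\beta+\check L$ minimize the check loss $\sum_A\rho_v(Y_{it}-S_{it})$ over $S\in\mathcal F$. For every $i\le N$, let
$$\check\gamma_i\in\arg\min_{\gamma\in\mathcal W_I}\sum_{t\in\mathcal T}\rho_v\big(Y_{it}-X_{it}'\check\beta-(\gamma'\check L)_t\big).$$
Define $\check\zeta_t\in\mathcal W_{\mathcal T}$ symmetrically for every $t\le T$, and set $\check Q_{it}(v)=X_{it}'\check\beta+\check\gamma_i'\check L\check\zeta_t$. Let $\bar Q(v)$ be the entrywise median of $\check Q(v-\eta)$, $\check Q(v)$ and $\check Q(v+\eta)$. The *window* $\mathcal I(v,j)$ assigns to cell $(i,t)$ the interval $[\bar Q_{it}(v-j\eta),\bar Q_{it}(v+j\eta)]$.

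**Step 2 (Empty bands).** An *empty band* in a window is a pair $S^-\le S^+$ from $\mathcal F$ whose entries lie in the window and for which $Y_{it}\notin(S^-_{it},S^+_{it})$ throughout $A$. Its width is $\operatorname{avg}_A(S^+-S^-)$.

Flag a grid level $v\in[\underline u+10\eta,\overline u-10\eta]$ if $\mathcal I(v,3)$ contains an empty band of width at least $w/2$. Split the flagged levels into clusters wherever consecutive ones are more than $10\eta$ apart. Let $\hat K$ be the number of clusters and $v_k$ the smallest level in cluster $k$. Let $X\cdot\hat b_k^\pm+\hat M_k^\pm$ be a widest empty band in $\mathcal I(v_k,8)$.

**Step 3 (Refitting).** Fix $k$ and consider the lower edge. For $i\in I^c$ and $\gamma\in\mathcal W_I$, put $s_t(\gamma)=X_{it}'\hat b_k^-+(\gamma'\hat M_k^-)_t$ and
$$R_i(\gamma)=\operatorname*{avg}_{t\in\mathcal T}\left[\frac{\mathbb 1\{s_t<Y_{it}<s_t+w\}}{w}+\mathbb 1\{(s_t,s_t+w)\not\subset\mathcal I_{it}(v_k,8)\}\right].$$
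Keep row $i$ if $\min_\gamma R_i(\gamma)\le\theta^2$. In that case let $\hat\gamma_i$ minimize $\sum_{t\in\mathcal T}s_t(\gamma)$ subject to $R_i(\gamma)\le\theta$. This selects the lowest nearly empty strip.

Treat the columns $t\in\mathcal T^c$ symmetrically to obtain $\hat\zeta_t$. On kept rows and columns set
$$\hat Q^-_{k,it}=X_{it}'\hat b_k^-+\hat\gamma_i'\hat M_k^-\hat\zeta_t.$$
Obtain $\hat Q_k^+$ in the same way from $(\hat b_k^+,\hat M_k^+)$, using the strips $(s_t-w,s_t)$ and maximizing $\sum_ts_t$.

Select a cell of $A^*$ if both edges are defined there and $\hat Q^+_{k,it}-\hat Q^-_{k,it}\ge w/2$. No outcome in $A^*$ has been used so far. Repeat the three steps with each block as the training block, let $\hat\Omega_k$ collect the selected cells, and define
$$\hat u_k=\operatorname*{avg}_{(i,t)\in\hat\Omega_k}\mathbb 1\Big\{Y_{it}\le\tfrac12\big(\hat Q^-_{k,it}+\hat Q^+_{k,it}\big)\Big\}.\tag{2.3}$$

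**Remark 1.** Every optimization is over a compact set. Ties are broken by a fixed measurable rule, and no cells are selected if a step is infeasible. The constant $r$ need only be an upper bound on the number of fixed effects.

## 3 Preview of the Main Results and Proof Strategy

Our benchmark is the infeasible proportion
$$\tilde u_k=\frac1{NT}\sum_{i,t}\mathbb 1\{U_{it}\le u_k\}.$$
We show that both edges are estimated to within $w/10$ in every selected cell, for $w$ as small as a multiple of $\log n/m$. The midpoint in (2.3) then lies in the gap, so every indicator in (2.3) equals $\mathbb 1\{U_{it}\le u_k\}$.

**Assumption 1.** i) The $Y_{it}$ are independent, with densities bounded by $\bar f$. ii) The fixed levels $\underline u<u_1<\dots<u_K<\overline u$ are at least $30\eta$ apart. iii) The density of $Y_{it}$ is at least $\underline f>0$ on
$$\Gamma_{it}=[q_{it}(\underline u),q_{it}(\overline u)]\setminus\textstyle\bigcup_kG_{k,it}.$$

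The densities need not be continuous and no moments are required. For $u<v$ in $\mathcal U$, the assumption gives
$$(v-u)/\bar f\le\big|[q_{it}(u),q_{it}(v)]\cap\Gamma_{it}\big|\le(v-u)/\underline f.\tag{3.1}$$

**Assumption 2.** For all $u\in\mathcal U$: i) $|X_{it}|$, $|\beta(u)|$ and $\|L(u)\|_\infty$ are at most $\alpha$, where $\alpha\ge1$. ii) Every $x$ in the column space of $L(u)$ satisfies $\|x\|_\infty\le\mu\operatorname{avg}_{i\in I}|x_i|$ for both halves $I$. The same holds for the row space and both halves of the periods.

Part ii) does not restrict the strength of the fixed effects. For example, let the column space lie in the span of a matrix with rows $\Lambda_i'$, where $|\Lambda_i|\le1$ and $\operatorname{avg}_I\Lambda_i\Lambda_i'$ has eigenvalues at least $\sigma$ on both halves. Then the condition holds with $\mu=1/\sigma$, whatever the singular values of $L(u)$.

**Assumption 3.** There is $\kappa>0$ such that $\operatorname{avg}_A(X_{it}'d+\Delta_{it})^2\ge\kappa|d|^2$ for every block $A$, every $d\in\mathbb R^p$ and every $\Delta$ of rank at most $2r$.

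This is the usual condition that separates the covariates from the fixed effects. The restrictions in (2.1) and Assumption 2 define a compact set. Hence $Q_k^\pm=X\cdot\beta_k^\pm+L_k^\pm$ for pairs that satisfy them, and these pairs are unique by Assumption 3. In particular, the restrictions of $Q_k^\pm$ to $A$ belong to $\mathcal F$.

### 3.1 Step 1

Empty bands also exist outside the support of the data, and a band may use different gaps in different rows. The windows rule out both possibilities.

**Lemma 1.** *Under Assumptions 1–3, w.p.a.1, $Q(v-2\eta)\le\bar Q(v)\le Q(v+2\eta)$ for every grid level $v\in[\underline u+2\eta,\overline u-2\eta]$.*

*Proof.* See Appendix A.1.

### 3.2 Step 2

The next lemma formalizes the counting heuristic.

**Lemma 2.** *Let Assumption 1 hold. Consider a nonrandom family of pairs $(S^-,S^+)$ on a set of cells $\Omega$. Suppose it has an $n^{-2}$-net in the maximum norm with at most $e^H$ elements, where $H\ge1$. With probability at least $1-e^{-H}$, every pair satisfies*
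$$\sum_\Omega\big|(S^-_{it},S^+_{it})\cap\Gamma_{it}\big|\le C\Big(H+\sum_\Omega\mathbb 1\{S^-_{it}<Y_{it}<S^+_{it}\}\Big).$$

*Proof.* See Appendix A.1.

We now require most jumps to exceed the resolution.

**Assumption 4.** $w\to0$, and for each $k$ the fraction of cells with $J_{k,it}<w$ tends to zero.

By Lemma 2, the widest empty band matches the true gap in most cells. Low rank turns this into a bound on a large rectangle.

**Lemma 3.** *Let Assumptions 1–4 hold. For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, if $w\ge C_\epsilon\log n/m$, the following holds w.p.a.1. First, $\hat K=K$ and $|v_k-u_k|\le5\eta$ for all $k$. Second, for each $k$ and each sign there are $I_0\subset I$ and $\mathcal T_0\subset\mathcal T$, each omitting a fraction at most $\epsilon$, with*
$$|\hat b_k^\pm-\beta_k^\pm|\le\epsilon w,\qquad\max_{I_0\times\mathcal T_0}|\hat M^\pm_{k,it}-L^\pm_{k,it}|\le\epsilon w.$$

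*Proof.* See Appendix A.1.

### 3.3 Step 3

The sets $I_0$ and $\mathcal T_0$ are unknown, but they depend only on the training block. The badly fitted columns therefore cannot adapt to the observations in a new row, and they contribute only $O(\epsilon)$ to the criterion $R_i$ at the correct weights.

**Lemma 4.** *Let Assumptions 1–4 hold. For every sufficiently small fixed $\theta>0$ there is $C_0$ such that, if $w\ge C_0\log n/m$, the following holds w.p.a.1 for each $k$ and each sign. Wherever $\hat Q^\pm_{k,it}$ is defined,*
$$|\hat Q^\pm_{k,it}-Q^\pm_{k,it}|\le w/10.$$
*The fraction of rows and columns not kept is $o(1)$. It is zero if $\min_{i,t}J_{k,it}\ge w$.*

*Proof.* See Appendix A.1.

## 4 Main Result and Its Consequences

**Theorem 1.** *Let Assumptions 1–4 hold, with $\theta$ and $w\ge C_0\log n/m$ as in Lemma 4.*

*i) W.p.a.1, every training block gives $\hat K=K$ and $|\hat b_k^\pm-\beta_k^\pm|\le w$, and $\max_{\hat\Omega_k}|\hat Q_k^\pm-Q_k^\pm|\le w/10$. Moreover, $|\hat\Omega_k|/(NT)\to1$ in probability.*

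*ii) $\hat u_k=\tilde u_k+o_p((NT)^{-1/2})$. Hence*
$$\sqrt{NT}\,(\hat u_k-u_k)_{k\le K}\ \Rightarrow\ \mathcal N\big(0,(u_j\wedge u_k-u_ju_k)_{j,k}\big).$$

*iii) If $\min_{i,t}J_{k,it}\ge w$, then w.p.a.1 every cell is selected and $\hat u_k=\tilde u_k$.*

*Proof.* See Appendix A.2.

The limit has no bias term and involves no density. It holds however unbalanced the panel is, provided $\log n/m\to0$. Under iii), the law of $NT\hat u_k$ is within $o(1)$ of $\mathrm{Binomial}(NT,u_k)$ in total variation.

The variance is the efficiency bound of a parametric submodel. If each outcome is uniform on $[0,1]$ with probability $u_1$ and uniform on $[2,3]$ otherwise, estimating $u_1$ amounts to estimating a binomial proportion.

**Remark 2.** With $w\asymp\log n/m$, part i) gives errors of order $\log n/m$ for the slopes and, entry by entry, for the quantiles on both sides of the jump. Feng's root mean square bound away from the jumps is of order $\sqrt{\log n/m}$. The levels his theorem excludes thus admit the square of his rate.

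**Remark 3.** Feng's simulation design satisfies the assumptions w.p.a.1 for suitable $\mathcal U$ and constants. Its loading and factor spaces are spanned by a constant and three bounded i.i.d. vectors, which gives Assumption 2. Each covariate is a matrix of bounded rank plus bounded, centered i.i.d. noise with spectral norm $O_p(\sqrt n)$, which gives Assumption 3. Its jumps are not bounded away from zero, but Assumption 4 holds for any $w\to0$.

### 4.1 On the Size of the Jump

**Theorem 2.** *Fix $c_1\ge1$. There is $c_0>0$ with the following property. If $n\le m^{c_1}$ and $0<g\le c_0\log m/m$, then for each $\mathcal K\subset\{1/3,2/3\}$ there is a prior on models without covariates such that:*

*i) For large $m$, every model in its support satisfies Assumptions 1 and 2 with $r=1$, $\alpha=\mu=2$, $\underline f=1/2$, $\bar f=3/2$, $\mathcal U=[0.1,0.9]$ and $\eta=1/150$. Its set of jump levels is $\mathcal K$, and every jump equals $g$.*

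*ii) The four resulting distributions of the panel are within $o(1)$ of each other in total variation.*

*Proof.* See Appendix A.3.

Thus no test for a jump has worst-case power exceeding its size by more than $o(1)$, even when the candidate level is known. If exactly one jump is known to exist, every estimator misses it by at least $1/6$ with worst-case probability at least $1/2-o(1)$.

Since $\log n\le c_1\log m$, Theorems 1 and 2 differ only in the constant multiplying $\log m/m$. Changing that constant takes the problem from undetectable to efficiently estimable at the parametric rate.

### 4.2 On Computation

The searches over $\mathcal F$ are nonconvex. They can be avoided when the jumps do not vanish. In Step 1, replace $(\check\beta,\check L)$ by Feng's estimator, computed on $A$:
$$\arg\min_{b,\ \|M\|_\infty\le\alpha}\ \operatorname{avg}_A\rho_v(Y_{it}-X_{it}'b-M_{it})+\lambda\|M\|_*.$$
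We use the following case of his Theorem 1. Let $v$, $p$, $r$ and $\alpha$ be fixed. Suppose that the outcomes are independent, Assumption 2 i) holds, and the densities are bounded below within a fixed distance of the $v$-th quantile. Under his identification condition (his Assumption 4) and his choice $\lambda\asymp\sqrt n/(NT)$,
$$|\check\beta-\beta(v)|^2+\operatorname{avg}_A(\check L-L(v))^2=O_p(\log n/m).\tag{4.1}$$

Fix $g>0$. Replace Steps 2 and 3 by the following rule. Flag $v$ if $\mathcal I(v,3)$ has length at least $g$ in some cell of $A^*$, and form clusters as before. Select the cells of $A^*$ in which $\mathcal I(v_k,8)$ has length at least $g$. Let $n_k$ be their number, and let $Z_k$ count those whose outcome lies below the midpoint of that window.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let Feng's identification condition hold on $A$ at the grid levels. Suppose that $g>30\eta/\underline f$ and that, for each $k$, $J_{k,it}\ge g$ on at least a fixed fraction $\pi_0>0$ of $A^*$. There is an event of probability approaching one, determined by the outcomes outside $A^*$, on which $\hat K=K$, $n_k\ge\pi_0|A^*|$, and $Z_k$ is $\mathrm{Binomial}(n_k,u_k)$ conditional on those outcomes.*

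*Proof.* See Appendix A.2.

Hence $Z_k/n_k$ is $\sqrt{NT}$-consistent and binomial confidence intervals are asymptotically valid. Here the entering fixed effect may be zero on most of the panel.

## 5 Concluding Remarks

A fixed effect that switches on with a jump leaves a low-rank gap in the data. The gap is visible down to width $\log(N\vee T)/(N\wedge T)$ and, for polynomially related dimensions, no further. Above this threshold the switching level can be estimated as if the latent ranks were known.

We do not know whether a polynomial-time method attains the threshold, and we have not determined its constant. Our results also do not cover fixed effects that enter continuously, since these leave no gap.

## Appendix A: Proofs

A matrix of rank at most $r$ with entries bounded by $\alpha$ is a product of two factors with at most $2rn$ entries in total, each bounded by $\alpha n$. Rounding these entries and $b$ shows that $\mathcal F$ has an $n^{-2}$-net of size $e^{Cn\log n}$ in the maximum norm. A subset of an $r$-dimensional affine space that is bounded in this norm has such a net of size $e^{C\log n}$.

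### A.1 Proofs of the Lemmas in Section 3

We first prove two deterministic facts.

**Lemma A.1.** *Let $L$ satisfy Assumption 2 ii), and let $I_0\subset I$ omit a fraction at most $1/(2\mu)$. For every $i\le N$ there is $\gamma\in\mathcal W_I$, supported on $I_0$, with $\sum_{j\in I}\gamma_jL_{jt}=L_{it}$ for all $t\le T$. The same holds for columns.*

*Proof.* For $x$ in the column space,
$$\|x\|_\infty\le\frac{\mu}{|I|}\sum_{j\in I_0}|x_j|+\frac12\|x\|_\infty.$$
So $x_{I_0}\mapsto x_i$ is a well-defined linear functional of norm at most $2\mu/|I|$ with respect to the $\ell_1$-norm. Extend it to $\mathbb R^{I_0}$ by the Hahn–Banach theorem. ∎

**Lemma A.2.** *Let Assumptions 2 i) and 3 hold. For every $\epsilon>0$ there is $\epsilon_0>0$ with the following property. Suppose that $\operatorname{rank}\Delta\le2r$ and $|X_{it}'d+\Delta_{it}|\le\tau$ on all but a fraction $\epsilon_0$ of $A$. Then $|d|\le C\tau$, and $|\Delta_{it}|\le C\tau$ on a rectangle $I_0\times\mathcal T_0$ whose sides each omit a fraction at most $\epsilon$. The constant $C$ does not depend on $\epsilon$.*

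*Proof.* We may assume that $\epsilon$ is small. Put $\tau'=\tau+\alpha|d|$, $\ell=\lceil8r/\epsilon\rceil$ and $\epsilon_0=1/(4\ell^2)\le\epsilon$. Draw $\ell$ rows and $\ell$ columns of $\Delta$ independently and uniformly. Call a row *covered* if it is a combination of at most $2r$ drawn rows with coefficients in $[-1,1]$, and define covered columns likewise.

Among any $\ell+1$ rows, choose a basis of their span with maximal volume. By Cramer's rule, the remaining rows have coefficients in $[-1,1]$ in this basis. So at most $2r$ of the $\ell+1$ rows fail to be covered by the others. By exchangeability, the expected fraction of uncovered rows is at most $2r/(\ell+1)\le\epsilon/4$.

Each of the following events therefore has probability at most $1/4$:

- more than a fraction $\epsilon$ of the rows are uncovered;
- more than a fraction $\epsilon$ of the columns are uncovered;
- one of the $\ell^2$ drawn entries of $\Delta$ exceeds $\tau'$ in absolute value.

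Fix a draw for which none occurs, and let $I_0$ and $\mathcal T_0$ be the covered rows and columns. Then $|\Delta_{it}|\le4r^2\tau'$ on $I_0\times\mathcal T_0$.

Let $\Delta_0$ equal $\Delta$ on this rectangle and zero elsewhere. Its rank is at most $2r$, so Assumption 3 gives
$$\kappa|d|^2\le\operatorname{avg}_A(X\cdot d+\Delta_0)^2\le\tau^2+3\epsilon(1+4r^2)^2(\tau+\alpha|d|)^2.$$
For small $\epsilon$ this implies $|d|\le C\tau$, and hence $\tau'\le C\tau$. ∎

**Proof of Lemma 1.** Fix a grid level $v$ at distance at least $\eta/2$ from the jump levels and from the ends of $\mathcal U$. Write $\beta=\beta(v)$, $L=L(v)$ and $q_{it}=q_{it}(v)$. By (3.1), the density of $Y_{it}$ is at least $\underline f$ within $\eta/(2\bar f)$ of $q_{it}$. For $s$ in any fixed bounded set, therefore,
$$\mathbb E[\rho_v(Y_{it}-s)-\rho_v(Y_{it}-q_{it})]=\int_{q_{it}}^s\big(\mathbb P(Y_{it}\le y)-v\big)\,dy\ge c(s-q_{it})^2.\tag{A.1}$$
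These loss differences are bounded and 1-Lipschitz in $s$. By Hoeffding's inequality on a net, their average over $A$ is within $O_p(\sqrt{\log n/m})$ of its mean, uniformly over $\mathcal F$. Together with (A.1) and Assumption 3, this yields
$$|\check\beta-\beta|+\operatorname{avg}_A|\check L-L|=o_p(1).\tag{A.2}$$
The rest of the proof uses no other property of $(\check\beta,\check L)$.

Let $L_A$ be the restriction of $L$ to $A$. By (A.2) and the bound on the weights, replacing $(\check\beta,\check L)$ by $(\beta,L_A)$ changes the average criterion for $\check\gamma_i$ by $o_p(1)$, uniformly in $i$ and $\gamma$. The set $\{\gamma'L_A:\gamma\in\mathcal W_I\}$ is nonrandom and bounded, has dimension at most $r$, and contains $L_{i,\mathcal T}$ by Lemma A.1. Hoeffding's inequality on a net, a union bound over $i$, and (A.1) give
$$\max_i\operatorname*{avg}_{t\in\mathcal T}\big|(\check\gamma_i'L_A)_t-L_{it}\big|=o_p(1).$$
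Assumption 2 ii) upgrades this to $\max_{i,t}|\check\gamma_i'L_{I,t}-L_{it}|=o_p(1)$. Symmetrically, $\max_{i,t}|L_{i,\mathcal T}\check\zeta_t-L_{it}|=o_p(1)$. Hence all three terms in
$$\check\gamma_i'\check L\check\zeta_t-L_{it}=\check\gamma_i'(\check L-L_A)\check\zeta_t+(\check\gamma_i'L_A-L_{i,\mathcal T})\check\zeta_t+(L_{i,\mathcal T}\check\zeta_t-L_{it})$$
are uniformly $o_p(1)$, and $\|\check Q(v)-Q(v)\|_\infty=o_p(1)$.

Now take any grid level $v\in[\underline u+2\eta,\overline u-2\eta]$. The preceding argument applies to at least two of $v-\eta$, $v$ and $v+\eta$. So the median satisfies $Q(v-\eta)-o_p(1)\le\bar Q(v)\le Q(v+\eta)+o_p(1)$ uniformly over cells. The lower bound in (3.1) and the finiteness of the grid complete the proof. ∎

**Proof of Lemma 2.** For a pair $(B^-,B^+)$ in the net, let $Z$ count the cells with $B^-_{it}+n^{-2}<Y_{it}<B^+_{it}-n^{-2}$. By independence, $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence $\mathbb P(Z\le\mathbb EZ/2-2H)\le e^{-2H}$. With probability at least $1-e^{-H}$, we thus have $\mathbb EZ\le2Z+4H$ throughout the net.

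If $(S^-,S^+)$ is within $n^{-2}$ of $(B^-,B^+)$, then $Z\le\sum_\Omega\mathbb 1\{S^-_{it}<Y_{it}<S^+_{it}\}$. Since $|\Omega|\le n^2$, also
$$\mathbb EZ\ge\underline f\Big(\sum_\Omega|(S^-_{it},S^+_{it})\cap\Gamma_{it}|-4\Big).$$
The claim follows. ∎

**Proof of Lemma 3.** Work on the event of Lemma 1, and on that of Lemma 2 for $\mathcal F\times\mathcal F$. Every empty band then satisfies
$$\operatorname{avg}_A\big|(S^-_{it},S^+_{it})\cap\Gamma_{it}\big|\le C\log n/m.\tag{A.3}$$

If $v$ is more than $5\eta$ from every jump level, then $\mathcal I_{it}(v,3)\subset\Gamma_{it}$. By (A.3), $v$ is not flagged when $C_\epsilon$ is large. If $|v-u_k|\le\eta/2$, the window contains the empty band $(Q_k^-,Q_k^+)$. Its width is at least $(1-o(1))w$, so $v$ is flagged. Since the jump levels are at least $30\eta$ apart, $\hat K=K$ and $|v_k-u_k|\le5\eta$. Lemma 1 then gives
$$[q_{it}(u_k-\eta),q_{it}(u_k+\eta)]\subset\mathcal I_{it}(v_k,8)\subset[q_{it}(u_k-15\eta),q_{it}(u_k+15\eta)].\tag{A.4}$$
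In particular, this window contains $G_{k,it}$ and meets no other gap.

Let $\hat G_{it}=(\hat S^-_{it},\hat S^+_{it})$ be the intervals of the widest empty band. By (A.3), $\operatorname{avg}_A|\hat G_{it}\setminus G_{k,it}|\le C\log n/m$. The true band is feasible, so
$$\operatorname{avg}_A|G_{k,it}\setminus\hat G_{it}|\le\operatorname{avg}_A|\hat G_{it}\setminus G_{k,it}|.$$
If two intervals intersect, the measure of their symmetric difference is the sum of the distances between corresponding endpoints. Otherwise it is the sum of their lengths. Therefore
$$\operatorname{avg}_A\min\big(|\hat S^\pm_{it}-Q^\pm_{k,it}|,\,J_{k,it}\big)\le C\log n/m.$$
For $\tau\le w$, Assumption 4 shows that $|\hat S^\pm_{it}-Q^\pm_{k,it}|>\tau$ on a fraction at most $o(1)+C\log n/(m\tau)$ of $A$. Take $\tau=\epsilon w/C'$, where $C'\ge1$ is the constant of Lemma A.2. For large $C_\epsilon$ this fraction is below $\epsilon_0$, and Lemma A.2 gives the result. ∎

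**Proof of Lemma 4.** Put $\epsilon=\theta^3$. The constants $C$ below do not depend on $\theta$. Choose $C_0\ge C_\epsilon$ so large that $\log n/(mw)\le\epsilon$. We treat the lower edge, as the upper edge follows by reflection, and drop $k$ and the minus sign from the notation.

Condition on outcomes in $A$ for which the conclusion of Lemma 3 holds. Then $\hat b$, $\hat M$, $I_0$ and $\mathcal T_0$ are fixed. For $i\in I^c$, let $\gamma_i^*$ be the weights of Lemma A.1 supported on $I_0$, and put $s^*=s(\gamma_i^*)$. Then
$$|s_t^*-Q_{it}|\le C\epsilon w\qquad(t\in\mathcal T_0).\tag{A.5}$$
Define
$$O_i(\gamma)=\frac1w\operatorname*{avg}_{t\in\mathcal T}\big|(s_t(\gamma),s_t(\gamma)+w)\setminus G_{it}\big|,\qquad d_i=\operatorname*{avg}_{t\in\mathcal T}\Big(1-\frac{J_{it}}w\Big)_+.$$
Clearly $O_i(\gamma)\ge d_i$ for all $\gamma$. By (A.5), $O_i(\gamma_i^*)\le d_i+C\epsilon$.

*Two bounds on the criterion.* Apply Lemma 2 conditionally to the strips in row $i$, with $H=C\log n\ge3\log n$, and take a union bound over $i$. On the event (A.4), the part of a strip inside the window that lies outside $G_{it}$ belongs to $\Gamma_{it}$. Any strip not inside the window is counted by the second term of $R_i$. Hence, w.p.a.1,
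$$O_i(\gamma)\le C\big(R_i(\gamma)+\epsilon\big)\quad\text{for all }i\in I^c,\ \gamma\in\mathcal W_I.\tag{A.6}$$

Next let $Z_i$ count the $t\in\mathcal T$ with $s_t^*<Y_{it}<s_t^*+w$. Conditionally, it is a sum of independent indicators with $\mathbb EZ_i\le\bar fw|\mathcal T|O_i(\gamma_i^*)$. Since $\mathbb Ee^{Z_i}\le e^{2\mathbb EZ_i}$, we have $Z_i\le2\mathbb EZ_i+3\log n$ for all $i$, w.p.a.1. By (3.1), (A.4), (A.5) and $w\to0$, the strip $(s_t^*,s_t^*+w)$ lies in the window for every $t\in\mathcal T_0$. Thus, w.p.a.1,
$$R_i(\gamma_i^*)\le C(d_i+\epsilon)\quad\text{for all }i\in I^c.\tag{A.7}$$
The windows depend on row $i$, but they have entered only through the inclusions (A.4).

*Which rows are kept.* For small $\theta$, (A.7) shows that every row with $d_i\le\epsilon$ is kept. By Assumption 4 and Markov's inequality, these are all but a fraction $o(1)$ of the rows. They are all of the rows if $\min J_{it}\ge w$.

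Conversely, (A.6) shows that a kept row has $d_i\le C\theta^2$. By (A.7), $R_i(\gamma_i^*)\le C\theta^2\le\theta$. So $\gamma_i^*$ is feasible in the problem that defines $\hat\gamma_i$.

*Accuracy in a kept row.* Let $\hat s=s(\hat\gamma_i)$, $z=s^*-\hat s$ and $\delta=\|z\|_\infty$. The vector $z$ lies in the row space of $\hat M$, and $\sum_tz_t\ge0$ by optimality. So (2.2) gives $\delta\le2\mu\operatorname{avg}z_+$. If $\delta>0$, then $\min(z_+,w)\ge z_+\min(1,w/\delta)$ entrywise. Therefore
$$\frac{\min(\delta,w)}{2\mu}\le\operatorname{avg}\min(z_+,w)\le\operatorname{avg}\min\big((Q_{it}-\hat s_t)_+,w\big)+\operatorname{avg}\min\big(|s_t^*-Q_{it}|,w\big).$$
The first term on the right is at most $wO_i(\hat\gamma_i)\le C\theta w$, by (A.6). The second is at most $C\epsilon w$, by (A.5). For small $\theta$ it follows that
$$\|(\hat\gamma_i-\gamma_i^*)'\hat M\|_\infty\le C\theta w.$$

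*Combining rows and columns.* The same argument gives $\|\hat M(\hat\zeta_t-\zeta_t^*)\|_\infty\le C\theta w$ for kept columns, where $\zeta_t^*$ is supported on $\mathcal T_0$. Since $\gamma_i^{*\prime}L_A\zeta_t^*=L_{it}$,
$$\hat\gamma_i'\hat M\hat\zeta_t-L_{it}=(\hat\gamma_i-\gamma_i^*)'\hat M\hat\zeta_t+\gamma_i^{*\prime}\hat M(\hat\zeta_t-\zeta_t^*)+\gamma_i^{*\prime}(\hat M-L_A)\zeta_t^*.$$
All weights have $\ell_1$-norm at most $2\mu$, and the last term involves only $I_0\times\mathcal T_0$. Adding the slope error gives $|\hat Q_{it}-Q_{it}|\le C\theta w\le w/10$ for small $\theta$. ∎

### A.2 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Work on the events of Lemmas 3 and 4 for all four blocks. They give the stated error bounds. A cell with $J_{k,it}\ge w$ whose row and column are kept for both edges has estimated jump at least $4w/5$, so it is selected. This proves i), and shows that every cell is selected under the condition of iii).

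A selected cell has $J_{k,it}\ge3w/10$, and its estimated midpoint is within $w/10$ of the true midpoint. So the estimated midpoint lies in $G_{k,it}$. With $\xi_{it}=\mathbb 1\{U_{it}\le u_k\}-u_k$, we obtain, w.p.a.1,
$$\hat u_k-u_k=|\hat\Omega_k|^{-1}\sum_{\hat\Omega_k}\xi_{it}.$$
This proves iii).

For each block $A^*$, the set $A^*\setminus\hat\Omega_k$ is a function of the outcomes outside $A^*$. By independence and bounded convergence,
$$\mathbb E\Big(\sum_{A^*\setminus\hat\Omega_k}\xi_{it}\Big)^2\le\mathbb E|A^*\setminus\hat\Omega_k|=o(NT).$$
Summing over the four blocks gives $\hat u_k=\tilde u_k+o_p((NT)^{-1/2})$. The central limit theorem for $(\tilde u_k)_k$ completes ii). ∎

**Proof of Theorem 3.** At the levels considered in the first part of the proof of Lemma 1, (4.1) gives (A.2). So the conclusion of Lemma 1 holds w.p.a.1. This event depends only on outcomes outside $A^*$, and we work on it.

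If $v$ is more than $5\eta$ from all jump levels, then $\mathcal I_{it}(v,3)$ has length at most $10\eta/\underline f<g$ by (3.1). If $|v-u_k|\le\eta/2$, the window contains $G_{k,it}$, so $v$ is flagged. As before, $\hat K=K$ and (A.4) holds.

Every cell of $A^*$ with $J_{k,it}\ge g$ is selected. In any selected cell the midpoint is at least $g/2$ from both ends of the window. By (3.1) and (A.4), each end is within $15\eta/\underline f<g/2$ of the corresponding edge of the gap. So the midpoint lies in the gap, and $Z_k$ counts the selected cells with $U_{it}\le u_k$. These ranks are independent of the outcomes outside $A^*$. ∎

### A.3 Proof of Theorem 2

By transposition we may take $T=m$ and $N\le T^{c_1}$. In row $i$, let the variables $Y_{it}-1$ be i.i.d. with a density $p_i$ on $[0,1]$. Then $Q(u)$ has identical columns with entries in $[1,2]$, so (2.1) and Assumption 2 hold as stated. We draw the $p_i$ independently from a prior. It suffices to make the marginal laws of one row agree up to $O(T^{-c_1-1})$ in $L^1$.

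*The densities.* Fix a site $u_*\in\{1/3,2/3\}$. Let $B=\lceil T^{1/4}\rceil$ and $s_j=3gj$ for $j=1,\dots,B$. On the interval of length $3g$ centered at $u_*+s_j$, let $h_j$ equal $-1$ on the middle third and $1/2$ on the outer thirds. Set $h_j=0$ elsewhere. Put
$$\phi=20\big(\mathbb 1_{[u_*+0.05,\,u_*+0.1]}-\mathbb 1_{[u_*-0.1,\,u_*-0.05]}\big),$$
and for $s\in[0,s_B]$ and $z\in[-1/2,1]^B$ define
$$p_{s,z}=1+s\phi+\sum_{j=1}^Bz_jh_j+\chi.$$
Here $\chi$ is any fixed perturbation of the same form at the other site. For large $T$ the perturbations have disjoint supports, and each integrates to zero. So $p_{s,z}$ is a density bounded by $3/2$. Let $P_{s,z}$ be its $T$-fold product.

If all $|z_j|\le1/2$, the density is at least $1/2$ around $u_*$, and there is no jump at this site. If instead $z_j=1$ for one $j$ and $s=s_j$, there is a gap of length $g$. The probability to its left is $u_*+s_j-s=u_*$.

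Let $D=\lfloor(\log T)/50\rfloor$, and let $\pi$ be uniform on the points $y_l=l/D-1/2$, $l=0,\dots,D$. The *jump prior* $\Pi_1$ chooses $j$ uniformly, sets $s=s_j$ and $z_j=1$, and draws the other coordinates of $z$ independently from $\pi$. We construct a prior without a jump that imitates it.

*Interpolation in $s$.* Fix an integer $d$ with $d+1\ge5(c_1+1)$. Let $x_0,\dots,x_d$ be the Gauss–Legendre nodes of $[0,1]$, and let $\ell_0,\dots,\ell_d$ be their Lagrange polynomials. The quadrature weights $\int_0^1\ell_a$ are positive.

The ratio $\partial_s^{d+1}P_{s,z}/((d+1)!\,P_{s,z})$ is the elementary symmetric polynomial of degree $d+1$ in the $T$ scores $\phi/p_{s,z}$. Under $P_{s,z}$ these are independent, centered and bounded, so the monomials are orthogonal. By the Cauchy–Schwarz inequality,
$$\|\partial_s^{d+1}P_{s,z}\|_1\le(d+1)!\,(C\sqrt T)^{d+1}.$$
Integrate against an arbitrary function bounded by one and apply the Lagrange remainder formula. Since $s_B\sqrt T=O(T^{-1/4}\log T)$, this gives
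$$\Big\|P_{s_j,z}-\sum_a\ell_a(j/B)P_{s_Bx_a,z}\Big\|_1\le(Cs_B\sqrt T)^{d+1}=O(T^{-c_1-1}).\tag{A.8}$$

*Extrapolation in $z_j$.* Let $\nu_l$ be the value at $1$ of the Lagrange polynomial for the node $y_l$ among $y_0,\dots,y_D$. Then $\sum_l\nu_l=1$ and
$$\sum_l|\nu_l|\le\sum_l\frac{(3D/2)^D}{l!\,(D-l)!}=\frac{(3D)^D}{D!}\le9^D.$$
Since $\|h_j\|_1=2g$, we have $\|\partial_{z_j}^{D+1}P_{s,z}\|_1\le(2gT)^{D+1}$ for $z_j\in[-1/2,1]$. Holding $s$ and the other coordinates fixed, the remainder formula gives
$$\Big\|P_{z_j=1}-\sum_l\nu_lP_{z_j=y_l}\Big\|_1\le\frac{(3gT)^{D+1}}{(D+1)!}\le(150ec_0)^{D+1}\le T^{-c_1-1},\tag{A.9}$$
provided $c_0$ is small enough.

*Restoring positivity.* Apply (A.8) and then (A.9) to each component of $\Pi_1$. The law of a row changes by $O(T^{-c_1-1})$, and $\Pi_1$ is replaced by a signed measure $\tilde\Pi$ of total mass one. It is supported on the points $(s_Bx_a,z)$ with $z\in\{y_0,\dots,y_D\}^B$, none of which has a jump at this site. The mass of such a point is $\pi^{\otimes B}(z)\psi_a(z)$, where
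$$\psi_a(z)=\frac1B\sum_{j=1}^B\ell_a(j/B)\,\omega(z_j),\qquad\omega(y_l)=(D+1)\nu_l.$$

Under $\pi^{\otimes B}$, the $\omega(z_j)$ are independent with mean one. They are bounded by $(D+1)9^D\le T^{1/20}$ for large $T$. The mean of $\psi_a$ converges to $\int_0^1\ell_a>0$. By Hoeffding's inequality,
$$\pi^{\otimes B}(\psi_a<0)\le\exp(-cBT^{-1/10})\le\exp(-cT^{3/20}).$$
So the negative part of $\tilde\Pi$ has mass at most $CT^{1/20}\exp(-cT^{3/20})$. Let $\Pi_0$ be the normalized positive part. It is a prior without a jump at this site, and uniformly in $\chi$,
$$\Big\|\int P_{s,z}\,d\Pi_1-\int P_{s,z}\,d\Pi_0\Big\|_1=O(T^{-c_1-1}).$$

Neither prior depends on $\chi$. Given $\mathcal K$, use $\Pi_1$ at the sites in $\mathcal K$ and $\Pi_0$ at the others, independently across sites and rows. Changing one site at a time shows that the four laws of a row agree up to $O(T^{-c_1-1})$. The four laws of the panel therefore agree up to $O(NT^{-c_1-1})=o(1)$. ∎
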